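# Sharp knot thresholds for the penalized quadratic inference function in the functional varying index coefficient model

Claude

*Autonomous unpublished manuscript*

**Running title**: Knot thresholds for the penalized QIF

## Abstract

Zhang, Liu, Wang and Cui (2022) modelled longitudinal gene-environment interactions by a functional varying index coefficient model. They proved that its penalized quadratic inference function estimator is asymptotically normal when the coefficient functions are splines with a fixed number of knots. We study the same estimator when these functions are nonparametric and the number $K$ of knots grows with the number $N$ of subjects, up to order $N^{2/5}$. Two sharp thresholds appear, even when the penalty keeps the effective dimension small. The fixed-knot limit law of the index estimator survives if and only if $K=o(N^{1/3})$. The estimator is asymptotically normal if and only if $K=o(N^{2/5})$. Between the thresholds its error is of order $K^{3/2}/N$, and the usual confidence intervals have coverage tending to zero. We identify the missing covariance term and give standard errors that are valid throughout the normal range.

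## 1 Introduction

The effect of a genetic variant on a disease trait can depend on several exposures at once. Index models describe such gene-environment (G×E) interactions by letting the genetic effect vary with one linear combination of the exposures (Ma and Song, 2015; Liu et al., 2016). For repeated measurements, Zhang et al. (2022) introduced the functional varying index coefficient model (FVICM)
$$
Y_{ij}=m_0(\beta_0^{*\top}X_{ij})+m_1(\beta_1^{*\top}X_{ij})G_i+\varepsilon_{ij},\qquad i\le N,\ j\le n_i. \tag{1}
$$
Here $X_{ij}\in\mathbb R^p$, $p\ge2$, contains the exposures, $G_i$ is the genotype, the $m_l$ are unknown functions, and the $\beta_l^*$ are unit vectors. They fitted (1) by combining penalized splines with the quadratic inference function (QIF) of Qu et al. (2000), following Qu and Li (2006) and Bai et al. (2009). Their main theorem gives a $\sqrt N$ normal limit when the knots are fixed, the spline model is exact, and the tuning parameter is $o(N^{-1/2})$.

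A nonparametric $m_l$ requires the number $K$ of knots to grow. Ma and Song (2015) and Liu et al. (2016) allow this for least squares with independent data, and Ma et al. (2014) for a profile QIF with one index, under sufficient conditions of the type $K^4/N\to0$. For the QIF in additive partially linear models, Wang et al. (2014) obtain rates when $K\asymp N^b$ with $b<1/4$, and normality when $b<1/5$. Zhang et al. (2026) assume $K^2/N\to0$ for an exactly identified profile estimating equation, which is a different estimator. We know of no necessary condition on $K$ for the QIF in an index model. For penalized least squares smoothing, additional knots are asymptotically harmless once the penalty controls the fit (Ruppert, 2002; Li and Ruppert, 2008; Claeskens et al., 2009).

Our goal is to find how many knots the penalized QIF can tolerate. Under the conditions of Theorem 3 below, the answer for the index estimator is as follows.

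| Number of knots | Order of the error | Limit law |
|---|---|---|
| $K=o(N^{1/3})$ | $N^{-1/2}$ | normal, fixed-knot covariance formula |
| $K\asymp N^{1/3}$ | $N^{-1/2}$ | normal, strictly larger covariance |
| $N^{1/3}\ll K\ll N^{2/5}$ | $K^{3/2}/N$ | normal, new covariance term dominates |
| $K\asymp N^{2/5}$ | $N^{-2/5}$ | not normal under any scaling |

A second goal is valid inference in the first three rows. The QIF is a continuously updated moment criterion (Hansen et al., 1996), and the new covariance term has the form found by Newey and Windmeijer (2009) for many weak moments and a parameter of fixed dimension. In the present problem identification is strong and the parameter has growing dimension. The term is large because the spline instruments move with the index.

Section 2 defines the estimator, and Section 3 states the theorems. Section 4 gives standard errors and admissible tuning, and Section 5 discusses the scope of the results. The conditions and all proofs are in the Appendix.

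## 2 Quadratic inference function with a growing number of knots

The subjects are independent copies of $(W,Y)$, where $W=(n,X_1,\dots,X_n,G)$. Write $\Sigma=\operatorname{Var}(Y\mid W)$, and let $\mathbb P_N$ denote the average over subjects. The first coordinate of each unit vector $\beta_l$ is positive. The remaining coordinates of $\beta_0,\beta_1$ form $\phi\in\mathbb R^d$, $d=2(p-1)$, with true value $\phi^*$. We write $\partial_a=\partial/\partial\phi_a$. For $l=0,1$, let
$$\nu_l(\cdot)=E\sum_{j\le n}1\{\beta_l^{*\top}X_j\in\cdot\},$$
and let $\|\cdot\|_l$ be the norm of $L^2(\nu_l)$.

Each $m_l$ is approximated by a spline $s_{l,\gamma}$ of degree $q$ with $K\ge1$ knots. The estimator does not depend on the spline basis, so we use one that is orthonormal in $L^2(\nu_l)$ and starts with a constant. Put $\theta=(\phi,\gamma)$. The matrix $D$ represents the usual penalty: $\theta^\top D\theta$ is the sum of the squared coefficients of the truncated powers $(u-\kappa)_+^q$ in both splines. The working mean is
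$$
\mu_\theta=B_\phi\gamma=\big(s_{0,\gamma}(\beta_0^\top X_j)+s_{1,\gamma}(\beta_1^\top X_j)G\big)_{j\le n},
$$
and $\dot\mu_\theta$ is its derivative in $\theta$.

Let $M_1,\dots,M_h$ be the basis matrices, with known working variances absorbed. We arrange the columns of $(M_1\dot\mu_\theta,\dots,M_h\dot\mu_\theta)$ as $Z_\theta=(Z^I_\theta,Z^S_\phi)$. The index block $Z^I_\theta$ has $hd$ columns, and the spline block is $Z^S_\phi=(M_1B_\phi,\dots,M_hB_\phi)$. We delete any column of $M_jB_\phi$, $j\ge2$, that is identically a fixed combination of the retained spline columns. For example, the exchangeable basis with constant $n$ duplicates both intercept columns.

With $g(\theta)=Z_\theta^\top(Y-\mu_\theta)$, $\bar g_N=\mathbb P_Ng$ and $\bar C_N=\mathbb P_Ngg^\top$, the QIF is
$$
Q_N(\theta)=N\bar g_N^\top\bar C_N^{+}\bar g_N=\sup_\xi\big\{2\sqrt N\,\mathbb P_N\,\xi^\top g(\theta)-\mathbb P_N(\xi^\top g(\theta))^2\big\}, \tag{2}
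$$
where $+$ denotes the Moore–Penrose inverse. Let $\theta^*=(\phi^*,\gamma^*)$ correspond to the spline approximations $s_l^*$ of $m_l$ in condition (C4). The estimator is any measurable
$$
\hat\theta\in\arg\min_{\theta\in\Theta_N}\{N^{-1}Q_N(\theta)+\lambda\theta^\top D\theta\},\qquad \hat m_l=s_{l,\hat\gamma},
$$
where $\lambda=\lambda_N\ge0$ and
$$
\Theta_N=\Big\{\theta:\ |\phi-\phi^*|\le\delta_N,\ \ \sup_{\mathcal I_l}|s_{l,\gamma}-s_l^*|\le1,\ \ \|s_{l,\gamma}'-s_l^{*\prime}\|_l\le\delta,\ \ l=0,1\Big\}.
$$
Here $\mathcal I_l$ is the range of the true index and $\delta>0$ is a sufficiently small constant. In general we take $\delta_N=\delta/K$. Under (C7), every result also holds with the fixed radius $\delta_N=\delta$. The minimum is attained because $\Theta_N$ is compact and (2) is lower semicontinuous.

## 3 Asymptotic properties

Evaluate all the following matrices at $\theta^*$:
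$$
\Omega=E(Z^\top\Sigma Z),\qquad \Gamma=E(Z^\top\dot\mu),\qquad H=\Gamma^\top\Omega^{-1}\Gamma,\qquad H_\lambda=H+\lambda D .
$$
The fixed-knot asymptotic covariance is $H^{-1}$. Let $\Omega^S$ be the spline block of $\Omega$, and define
$$
U_a=\partial_aZ^S-Z^S(\Omega^S)^{-1}E(Z^{S\top}\Sigma\,\partial_aZ^S),\qquad
\Lambda_{ab}=\operatorname{tr}\{(\Omega^S)^{-1}E(U_a^\top\Sigma U_b)\}.
$$
Thus $U_a$ is the part of the derivative of the spline instruments that lies outside their span. With $\iota u=(u,0)$ the embedding of the index coordinates, put
$$
\mathcal V=H_\lambda^{-1}\big(H+N^{-1}\iota\Lambda\iota^\top\big)H_\lambda^{-1},\qquad \mathcal V_\phi=\iota^\top\mathcal V\iota. \tag{3}
$$
Finally, let
$$
\sigma^2=1+K^3/N,\qquad k=\min\{K,\ 1+(K/\lambda)^{1/(2q+2)}\}.
$$
Up to a constant, $k$ bounds the effective dimension of the penalized fit.

**Theorem 1.** *Under conditions (C1)–(C6) of the Appendix, which allow $K=O(N^{2/5})$,*
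$$
|\hat\phi-\phi^*|+\|\hat m_0-m_0\|_0+\|\hat m_1-m_1\|_1=O_p\big(\sqrt{k/N}+K^{3/2}/N\big).
$$

**Theorem 2.** *Assume (C1)–(C6) and $K=o(N^{2/5})$.*

*(i) For deterministic vectors $w=w_N\ne0$ with $\liminf w^\top\mathcal Vw/(\sigma^2w^\top H_\lambda^{-1}w)>0$,*
$$
\sqrt N\,w^\top(\hat\theta-\theta^*)/(w^\top\mathcal Vw)^{1/2}\xrightarrow{d}N(0,1).
$$

*(ii) If $K^3=O(N)$, or if (C8) holds, the eigenvalues of $\mathcal V_\phi$ are of exact order $\sigma^2$, and*
$$
\sqrt N\,\mathcal V_\phi^{-1/2}(\hat\phi-\phi^*)\xrightarrow{d}N(0,I_d).
$$

*(iii) Both limits remain valid when $\mathcal V$ is replaced by the estimator $\hat{\mathcal V}$ of Section 4.1.*

Suppose that the knots are fixed, the $m_l$ are splines and $\lambda=o(N^{-1/2})$. Then (C4) and (C6) hold, and $\mathcal V\to H^{-1}$. The set $\Theta_N$ is a fixed neighbourhood, so it contains any consistent global minimizer with probability tending to one. Part (i) and the delta method therefore recover the conclusion of Theorem 2 of Zhang et al. (2022).

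The next theorem shows that both exponents are exact.

**Theorem 3.** *Assume (C1)–(C6) and (C8). Suppose that $\lambda$ and the length of the longest knot interval tend to zero. Then $\iota^\top H^{-1}\iota$ converges to a positive definite matrix $V_\infty$, and:*

*(a) $\sqrt N(\hat\phi-\phi^*)\xrightarrow{d}N(0,V_\infty)$ if and only if $K=o(N^{1/3})$;*

*(b) $\sqrt N(\hat\phi-\phi^*)=O_p(1)$ if and only if $K=O(N^{1/3})$;*

*(c) deterministic $d\times d$ matrices $T_N$ with $T_N(\hat\phi-\phi^*)\xrightarrow{d}N(0,I_d)$ exist if and only if $K=o(N^{2/5})$.*

The exponents have a simple interpretation. The criterion contains a chi-square-like term with order $K$ degrees of freedom, whatever the penalty. This term fluctuates by $\sqrt K$ when the index moves by $1/K$. Its slope, of order $K^{3/2}$, reaches the size $\sqrt N$ of the ordinary score at $K\asymp N^{1/3}$. Its curvature, of order $K^{5/2}$, reaches the size $N$ of the information at $K\asymp N^{2/5}$.

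## 4 Practical implementation

### 4.1 Standard errors

Let $\hat e_i=Y_i-\mu_{\hat\theta}(W_i)$. The covariance can be estimated as follows.

**Step 1.** Compute $\bar\Gamma_N=\mathbb P_NZ_{\hat\theta}^\top\dot\mu_{\hat\theta}$ and $\hat H=\bar\Gamma_N^\top\bar C_N(\hat\theta)^{-1}\bar\Gamma_N$.

**Step 2.** Put $\hat g_i=Z^S_{\hat\phi}(W_i)^\top\hat e_i$. For each $a\le d$, regress $\partial_aZ^S_{\hat\phi}(W_i)^\top\hat e_i$ on $\hat g_i$ without an intercept. Call the residual vectors $\hat u_{ai}$.

**Step 3.** Set $\hat\Lambda_{ab}=\mathbb P_N\{\hat u_a^\top(\mathbb P_N\hat g\hat g^\top)^{-1}\hat u_b\}$. Substitute $\hat H$ and $\hat\Lambda$ into (3) to obtain $\hat{\mathcal V}$.

In the setting of Theorem 3, Wald intervals for the index based on $\hat H^{-1}$ undercover when $K\asymp N^{1/3}$. Their coverage tends to zero when $N^{1/3}\ll K\ll N^{2/5}$. Intervals based on $\hat{\mathcal V}$ have the nominal limiting coverage in both cases.

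### 4.2 Choice of the knots and the tuning parameter

Since $\sqrt N/K+\sqrt K\ge N^{1/6}$, the requirement on $k$ in (C6) holds whenever $k=o(N^{1/6})$. The following result verifies all the conditions in two designs. The first has the covariate distribution used in the simulations of Zhang et al. (2022).

**Proposition 1.** *Let $n\ge2$ be constant, and let $X_1,\dots,X_n$ be i.i.d. and independent of a bounded, nonconstant $G$. Take $q=3$, $M_1=I$ and $M_2=\mathbf 1\mathbf 1^\top-I$. Assume (C2), and let each $m_l\in C^4(\mathcal I_l)$ be nonconstant. The assumptions of Theorem 3 hold in each of the following cases.*

*(i) $X_j$ is uniform on $[0,1]^3$, no entry of $\beta_l^*$ vanishes, the knots are equally spaced quantiles of the true index, $N^{3/11}\ll K=O(N^{2/5})$, and $\lambda=\sqrt K/N$.*

*(ii) $X_j$ has density proportional to $(1-|x|^2)^{-1/2}$ on the unit disc, the knots are equally spaced in $[-1,1]$, $N^{1/8}\ll K=O(N^{2/5})$, and $KN^{-4/3}\ll\lambda\ll K/N$. In this case (C7) also holds.*

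## 5 Discussion

The spline penalty reduces the effective number of parameters, but it does not reduce the number of moment conditions. For this reason the number of knots matters for the QIF even under heavy smoothing. In practice one should keep $K^3/N$ small or use the corrected covariance.

The results have the following limits. Our design and moment conditions are explicit, and they are not implied by the high-level assumptions of Zhang et al. (2022). The knots and $\lambda$ are deterministic, and the minimization is over a neighbourhood of the truth. Without a penalty, (C6) covers only $K=o(N^{1/4})$. The theorems concern the exact minimizer, so they do not describe algorithms that ignore the derivative of the instruments. We make no claim for $K\gg N^{2/5}$, and we have not studied finite samples numerically.

## Appendix: Proofs

The letters $c,C$ denote positive constants that do not depend on $N$. We use the following conditions.

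**(C1)** The variables $n$, $|X_j|$ and $|G|$ are bounded. The $M_j$ are symmetric and depend only on $n$, and $M_1$ is positive definite.

**(C2)** $E(\varepsilon\mid W)=0$, $\Sigma\ge cI$ and $E(|\varepsilon|^{10}\mid W)\le C$.

**(C3)** The degree $q\ge3$ is fixed. The measure $\nu_l$ has a bounded density $f_l$ on a compact interval $\mathcal I_l$. The knots divide $\mathcal I_l$ into $K+1$ cells $J$, each satisfying $c/K\le\nu_l(J)\le|J|\operatorname{ess\,sup}_Jf_l\le C/K$.

**(C4)** There are splines $s_l^*=s_{l,\gamma^*}$ with $|s_l^{*\prime}|+|s_l^{*\prime\prime}|\le C$ on $\mathcal I_l$ such that
$$N\|s_l^*-m_l\|_l^2\to0,\qquad b_N^2:=N\lambda^2\theta^{*\top}D(I+\lambda D)^{-1}D\theta^*\to0.$$

**(C5)** $E(Z_{\theta^*}^\top Z_{\theta^*})\ge cI$.

**(C6)** $K=O(N^{2/5})$ and $k=o(\sqrt N/K+\sqrt K)$.

The next condition is needed only for the choice $\delta_N=\delta$. The last is needed only to bound $\Lambda$ from below.

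**(C7)** For all $\phi$ in a fixed neighbourhood of $\phi^*$, we have $E\sum_j1\{\beta_l^\top X_j\in\cdot\}\le C\nu_l(\cdot)$, and (C5) holds at $(\phi,\gamma^*)$.

**(C8)** There are a ball $\mathcal O\subset\mathbb R^p$ and an event of positive probability, determined by $(n,G,X_2,\dots,X_n)$, on which $|G|\ge c$ and the conditional law of $X_1$ dominates $c$ times Lebesgue measure on $\mathcal O$.

### A.1 Notation and preliminary bounds

Write $t=\sqrt N(\theta-\theta^*)$, $v=\iota^\top t$ and $|t|_\lambda^2=|t|^2+\lambda t^\top Dt$. The estimator minimizes
$$\mathcal L(\theta)=Q_N(\theta)+\lambda t^\top Dt+2\sqrt N\lambda t^\top D\theta^*.$$
The last term is linear in $t$ and is at most $2b_N|t|_\lambda$ in absolute value. Put
$$\ell=\log N,\qquad \bar K=K+\ell,\qquad \bar k=k+\ell^2,\qquad r_N=\sqrt{K\ell/N}.$$
Condition (C6) gives
$$
\sigma^2\le C\sqrt K,\quad K\sqrt{\bar K/N}\le C\sigma,\quad K\bar k=o(\sigma\sqrt N),\quad r_N\sqrt{\bar K}\le CK\sqrt{\bar k/N}\to0. \tag{4}
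$$

Let $\Phi=\{|\phi-\phi^*|\le2\delta_N\}$. Call a family $P_\phi(W)$, $\phi\in\Phi$, of matrices with $n$ rows *regular* if

- $\|P_\phi\|\le C\sqrt K$ and $\|EP_\phi^\top P_\phi\|\le C$ in operator norm, and
- $P_\phi$ is Lipschitz in $\phi$ with constant $N^C$.

Such families have $O(K)$ columns unless stated otherwise. Regularity is preserved by sums, concatenation and left multiplication by $M_j$. It is also preserved by right multiplication by bounded deterministic matrices with Lipschitz constant $N^C$.

Define
$$
A_\phi=\dot\mu_{(\phi,\gamma^*)},\qquad Z_\phi=Z_{(\phi,\gamma^*)},\qquad
F_\phi=\Big(\int_0^1A_{\phi^*+u(\phi-\phi^*)}\,\iota\,du,\ B_\phi\Big).
$$
Then, exactly, $\Delta:=\mu_\theta-\mu_{\theta^*}=F_\phi t/\sqrt N$.

**Lemma 1.** *The families $B_\phi,A_\phi,Z_\phi,F_\phi$, their first derivatives divided by $K$, and $K^{-2}\partial_a\partial_bB_\phi$ are regular. On $\Theta_N$ we have $|\Delta|\le C\bar\Delta$, where $\bar\Delta=\min\{1,\sqrt{K/N}|t|\}$. Moreover, $\operatorname{tr}(I+\lambda D)^{-1}\le Ck$.*

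*Proof.* By (C3), every cell has length at least $c/K$. Let $s$ be a piecewise polynomial of degree at most $q$ on the cells. By the Remez inequality, the subset of $J$ where $|s|<\tau\sup_J|s|$ has length at most $C\tau^{1/q}|J|$. For a small fixed $\tau$, it has at most half of the mass $\nu_l(J)$. Hence $\sup_Js^2\le CK\int_Js^2d\nu_l$. Markov's inequality gives $\sup_J|s^{(j)}|\le CK^j\sup_J|s|$.

If $\delta_N=\delta/K$ with $\delta$ small, the index moves by less than one cell length as $\phi$ ranges over $\Phi$. A polynomial on a tripled cell is bounded by $C$ times its supremum on that cell, which handles the two ends. Summing over cells and using $\nu_l(J)\le C/K$, we get, for $\phi\in\Phi$ and $j\le3$,
$$
|s^{(j)}(\beta_l^\top X_i)|\le CK^{j+1/2}\|s\|_l,\qquad E\sum_{i\le n}s^{(j)}(\beta_l^\top X_i)^2\le CK^{2j}\|s\|_l^2. \tag{5}
$$
Also $|s(\beta_l^\top X_i)|\le C\sup_{\mathcal I_l}|s|$. Under (C7), the same bounds follow from domination by $C\nu_l$. The constants do not depend on $\delta$. Together with (C4), these bounds prove the first two assertions.

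For an integer $m\le K$, cut $\mathcal I_l$ into at most $2m$ intervals, each of length at most $C/m$ and with at most $2K/m$ interior knots. On each interval, a spline with knot coefficients $b_\kappa$ differs from a polynomial by at most $Cm^{-q}\sum|b_\kappa|$, the sum being over those knots. Thus a spline orthogonal to all piecewise polynomials of degree $q$ on this partition satisfies
$$\|s\|_l^2\le CKm^{-2q-2}\sum b_\kappa^2.$$
By the minimax principle, the $j$th smallest eigenvalue of $D$ is at least $cj^{2q+2}/K$ for $j\ge C$. Summing over the $O(K)$ eigenvalues gives the trace bound. ∎

Let $\Omega_\phi=EZ_\phi^\top\Sigma Z_\phi$ and $\Gamma_\phi=EZ_\phi^\top F_\phi$. They are bounded, and their first derivatives are $O(K)$. The second derivatives of the spline block $\Omega^S_\phi$ are $O(K^2)$. By (C5) with $\delta$ small, or by (C7), both $EZ_\phi^\top Z_\phi$ and $\Omega_\phi$ are at least $cI$ on $\Phi$. Since $M_1A_\phi$ is a submatrix of $Z_\phi$,
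$$
EA_\phi^\top M_1A_\phi\ge cI,\qquad cI\le H\le CI,\qquad t^\top H_\lambda t\asymp|t|_\lambda^2 .
$$
Lemma 1 also gives $\|\Lambda\|\le CK^3$.

We record a perturbation bound. If $w^\top H_\lambda^{-1}w=1$, then $|H_\lambda^{-1}w|\le C$, and a change of $o(1)$ in $H$ changes this vector by $o(1)$. Therefore
$$
\text{changing } H \text{ by } o(1) \text{ and } \Lambda \text{ by } o(K^3) \text{ changes } w^\top\mathcal Vw \text{ by } o(\sigma^2)\,w^\top H_\lambda^{-1}w. \tag{6}
$$

**Truncation.** By (C2), $\max_i|\varepsilon_i|\le N^{1/10}$ with probability tending to one. Replace $\varepsilon$ by $\varepsilon1\{|\varepsilon|\le N^{1/10}\}$ minus its conditional mean. That mean is $O(N^{-9/10})$, and we add it to the spline approximation error. The matrix $\Sigma$ changes by $O(N^{-4/5})$, which is immaterial by (6). We may thus assume
$$
e:=Y-\mu_\theta=\varepsilon+\varrho-\Delta,\qquad |\varepsilon|\le2N^{1/10},\qquad NE|\varrho(W)|^2\to0 .
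$$
Choose $\rho_N\to0$ such that $\sum_i|\varrho_i|^2\le\rho_N^2$ with probability tending to one. For a matrix function $P$, write $\zeta(P)=\sqrt N\,\mathbb P_NP^\top\varepsilon$.

**Lemma 2.** *Let $P,P'$ be regular. With probability tending to one, (a)–(c) hold uniformly in $\phi\in\Phi$ and $\theta\in\Theta_N$.*

*(a) The matrices $\mathbb P_NP^\top P'$ and $\mathbb P_NP^\top\varepsilon\varepsilon^\top P'$ are within $Cr_N$ of their means, and $|\sqrt N\,\mathbb P_NP^\top\varrho|\le C\rho_N$.*

*(b) For any number of columns, $|\zeta(P)|\le C\sqrt{\bar K}$. For boundedly many columns, $|\zeta(P)|\le C\sqrt\ell$. For $\dim\theta$ columns, $|t^\top\zeta(P)|\le C\sqrt{\bar k}\,|t|_\lambda$.*

*(c) The norm of $\mathbb P_NP^\top(ee^\top-\varepsilon\varepsilon^\top)P'$ is bounded by each of*
$$C\big(\bar\Delta+\sqrt{K/N}\big)\qquad\text{and}\qquad C\big(\sigma|t|/\sqrt N+K|t|^2/N+\rho_N\sqrt{K/N}\big).$$

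*In addition:*

*(d) For each fixed $m\ge2$, all large $N$ and all $\phi$, the centred version of $\zeta(P)^\top\zeta(P')$ has $L^m$ norm at most $C(\sqrt{Km}+m)$. The constant does not depend on $m$.*

*Proof.* In (a), the summands have norm at most $CKN^{1/5}$ and matrix variance at most $CK$. The matrix Bernstein inequality (Tropp, 2012) bounds the deviation by $C(r_N+KN^{-4/5}\ell)\le Cr_N$, outside an event of probability $N^{-A}$. Here $A$ can be made as large as we wish. A union bound over a grid of polynomial size, with the Lipschitz property, gives uniformity. The bound involving $\varrho$ follows from Cauchy–Schwarz.

For (b) and (d) we use Talagrand's inequality in the following form (Bousquet, 2002; Klein and Rio, 2005). Let $\zeta$ be a sum of i.i.d. centred vectors of length at most $b$, and put $\varsigma^2=\|\operatorname{Var}\zeta\|+2bE|\zeta|$. Then
$$
\Pr\big\{\big||\zeta|-E|\zeta|\big|>C(\varsigma\sqrt x+bx)\big\}\le2e^{-x}.
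$$
For $\zeta=\zeta(P)$ we have $b\le C\sqrt KN^{-2/5}$. Also $E|\zeta|^2\le C\operatorname{tr}EP^\top P\le CK$, because $P$ has bounded rank. Hence $\varsigma\le C$ and $b=O(N^{-1/5})$. The grid argument gives $|\zeta(P)|\le C\{(\operatorname{tr}EP^\top P)^{1/2}+\sqrt\ell\}$. Apply this to $P$ and to $P(I+\lambda D)^{-1/2}$ to get (b). The same inequality bounds the $L^{2m}$ norm of $|\zeta|-E|\zeta|$ by $C\sqrt m$ for large $N$. Squaring and polarizing gives (d).

For a unit vector $\xi$ we have $\mathbb P_N(\xi^\top P^\top\Delta)^2\le C\bar\Delta^2$ and $\mathbb P_N(\xi^\top P^\top\varrho)^2\le CK\rho_N^2/N$. Cauchy–Schwarz proves the first bound in (c). It also proves the second, except for the terms linear in $\varepsilon\Delta^\top$. For those, note that $|\operatorname{vec}(P'^\top F_\phi)|\le CK$. So $K^{-1}P\otimes\operatorname{vec}(P'^\top F_\phi)^\top$ is regular, with $O(K^3)$ columns. By (b) and (4),
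$$\|\mathbb P_NP^\top\varepsilon\Delta^\top P'\|\le CK\sqrt{\bar K}\,|t|/N\le C\sigma|t|/\sqrt N.\qquad∎$$

### A.2 The noise from the moving instruments

Put $\zeta_\phi=\zeta(Z_\phi)$, $\zeta_*=\zeta_{\phi^*}$ and
$$\chi(\phi)=\zeta(Z^S_\phi)^\top(\Omega^S_\phi)^{-1}\zeta(Z^S_\phi).$$
The mean of $\chi(\phi)$ is the number $r$ of spline columns, for every $\phi$. Define
$$
\Upsilon(x)=K^{-1/2}\{\chi(\phi^*+x/K)-r\},\qquad R=\tfrac12\nabla\chi(\phi^*)=\tfrac12K^{3/2}\nabla\Upsilon(0).
$$
Differentiation gives $R_a=\zeta(Z^S_{\phi^*})^\top(\Omega^S)^{-1}\zeta(U_a)$.

**Lemma 3.** *For fixed $m\ge2d$, large $N$ and $|z|\le K\delta_N$,*
$$
\Big\|\sup_{|x-z|\le\delta}|\Upsilon(x)|\Big\|_{L^m}\le C\big(\sqrt m+m/\sqrt K\big), \tag{7}
$$
*with $C$ independent of $m$. Moreover, $\sup_{|x|\le K\delta_N}|\Upsilon(x)|/(1+|x|)=O_p(1)$ and $\nabla\Upsilon(0)=O_p(1)$. Uniformly in $|x|\le\delta$,*
$$
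|\Upsilon(x)-\Upsilon(0)-x^\top\nabla\Upsilon(0)|\le O_p(1)|x|^{3/2}. \tag{8}
$$

*Proof.* Each derivative of $\Upsilon$ of order at most two is $K^{-1/2}$ times a centred sum of boundedly many products $\zeta(P)^\top\zeta(P')$. It is centred because $E\chi$ is constant. By Lemma 2(d), its $L^m$ norm is bounded by the right side of (7). Apply Morrey's embedding $W^{1,2d}\subset C^{0,1/2}$ on a ball of radius $\delta$ to $\Upsilon$ and to $\nabla\Upsilon$. Jensen's inequality and Fubini's theorem then give (7) and (8). For the weighted supremum, cover the domain by balls centred at a $\delta$-separated set and use $\sum_z(1+|z|)^{-2d}\le C$. ∎

The next lemma uses the martingale method for degenerate quadratic statistics, as in Hall (1984) and Newey and Windmeijer (2009).

**Lemma 4.** *Let $\alpha,u$ be bounded deterministic vectors with $|u|^2/K\to0$. Suppose that $\varsigma^2=\alpha^\top\Omega\alpha+K^{-3}u^\top\Lambda u$ is bounded away from zero. Then $(\alpha^\top\zeta_*+K^{-3/2}u^\top R)/\varsigma\xrightarrow{d}N(0,1)$.*

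*Proof.* Write $u=\tau\sqrt K\bar u$ with $|\bar u|=1$, so that $\tau\to0$ and $\tau^2K\le C$. Let $g_i=Z_{\phi^*}(W_i)^\top\varepsilon_i$, with spline part $g_i^S$. Put
$$z_i=K^{-1}(\Omega^S)^{-1}\sum_a\bar u_aU_a(W_i)^\top\varepsilon_i,\qquad y_i=(g_i,z_i).$$
By the definition of $U_a$, $Ez_ig_i^{S\top}=0$. By regularity, $\operatorname{Var}y_i\le CI$, $E|y_i|^4\le CK^2$ and $E(w^\top y_i)^4\le CK|w|^4$.

We have $K^{-3/2}u^\top R=\tau N^{-1}\sum_{i,j}g_i^{S\top}z_j$. The diagonal part is centred and has variance $O(K/N)$. Write $g_i^{S\top}z_j+g_j^{S\top}z_i=y_i^\top\mathsf Jy_j$, where $\|\mathsf J\|=1$. Without the diagonal, the statistic is the martingale
$$
N^{-1/2}\sum_iy_i^\top\pi_i,\qquad \pi_i=(\alpha,0)+\tau N^{-1/2}\mathsf J\sum_{j<i}y_j .
$$
Its variance is $\varsigma^2+o(1)$, because $Ez_ig_i^{S\top}=0$. Since $E|\pi_i|^4\le C$, the fourth moments of its increments sum to $O(K/N)$.

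A quadratic form of bounded norm in $N^{-1/2}\sum_{j<i}y_j$ has variance at most $C(K+K^2/N)$. Hence $\pi_i^\top\operatorname{Var}(y_1)\pi_i$ has variance at most $C(\tau^2+\tau^4K)\to0$, uniformly in $i$. The conditional variance of the martingale is therefore $\varsigma^2+o_p(1)$, and the martingale central limit theorem applies. ∎

**Lemma 5.** *Under (C8), $\Lambda\ge cK^3I$ for all sufficiently large $K$.*

*Proof.* Let $\mathcal O$ have centre $x_0$ and radius $3\tau$. Fix a unit vector $u\in\mathbb R^d$ and put $U=\sum u_aU_a$. For some $l$, the vector $w=\sum u_a\partial_a\beta_l$ has length at least $1/\sqrt2$. It is orthogonal to $\beta_l^*$.

The density $f_l$ is bounded below within distance $2\tau$ of $\beta_l^{*\top}x_0$, so the cells there have length of order $1/K$. Choose $cK$ B-splines $b$ with disjoint supports within distance $\tau/2$ of this point, normalized by $\|b\|_l=1$. Poincaré's inequality gives $\int b'^2\ge cK^2$. Their coefficient vectors $\xi_b$, placed in the $M_1$ block, are orthonormal. Thus
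$$u^\top\Lambda u\ge c\sum_bE|U\xi_b|^2.$$

Condition on $(n,G,X_2,\dots,X_n)$ in the event of (C8). As a function of $X_1=x$, the first entry of $U\xi_b$ has the form
$$
\psi(x)=\varpi\,b'(\beta_l^{*\top}x)\,w^\top x+\varphi_0(\beta_0^{*\top}x)+\varphi_1(\beta_1^{*\top}x),\qquad|\varpi|\ge c.
$$
Take the difference $\psi(x+\tau w/|w|)-\psi(x)$. This removes $\varphi_l$ and turns the first term into $\varpi\tau|w|\,b'(\beta_l^{*\top}x)$. If $\beta_0^*=\beta_1^*$, it also removes $\varphi_{1-l}$.

Otherwise, take a second difference along a fixed vector of length $\tau$ that is orthogonal to $\beta_{1-l}^*$ but not to $\beta_l^*$. What remains is $\varpi\tau|w|$ times the difference of two translates of $b'$. Their supports are disjoint for large $K$.

In either case, the result has $L^2$ norm at least $cK$ on the ball of radius $\tau$ about $x_0$. That norm is at most $4\|\psi\|_{L^2(\mathcal O)}$. Hence $E|U\xi_b|^2\ge cK^2$, and summing over $b$ proves the lemma. ∎

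### A.3 Localization and expansion of the criterion

**Lemma 6.** *(a) With probability tending to one, uniformly on $\Theta_N$,*
$$\mathcal L(\theta)\ge\chi(\phi)+c|t|_\lambda^2-C\bar k-o(\sqrt K).$$

*(b) For deterministic $\theta=(\phi,\gamma^*)\in\Theta_N$ with $|t|^2=O(\sqrt K)$,*
$$\mathcal L(\theta)\le\chi(\phi)+C|t|^2+O_p(1+|t|)+o_p(\sqrt K).$$

*Proof.* (a) Let $\mathcal R$ denote any term bounded in absolute value by
$$C\sqrt{\bar k}\,|t|_\lambda+o(|t|_\lambda^2+\sqrt K+\bar k).$$
Put $\psi_1=Z^S_\phi(\Omega^S_\phi)^{-1}\zeta(Z_\phi^S)$ and $\psi_2=M_1\dot\mu_\theta t$. Both are combinations of the columns of $Z_\theta$. By (2), for $\psi=\psi_1-\tau\psi_2$ with $\tau>0$,
$$
Q_N(\theta)\ge2\sqrt N\,\mathbb P_N\psi^\top e-\mathbb P_N(\psi^\top e)^2. \tag{9}
$$

The function $\psi_1$ is a regular family times a vector of length at most $C\sqrt{\bar K}$. For a regular $P$ with $\dim\theta$ columns,
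$$
\mathbb P_N\psi_1^\top Pt=O(\sqrt{\bar k}\,|t|_\lambda),\qquad \mathbb P_N\psi_1^\top\varepsilon\varepsilon^\top Pt=O(\sqrt{\bar k}\,|t|_\lambda). \tag{10}
$$
Indeed, replacing the empirical matrix by its mean costs $Cr_N\sqrt{\bar K}|t|$. What remains has the form $t^\top\zeta(P')$ with $P'$ regular, so Lemma 2(b) applies.

By (10), $\sqrt N\,\mathbb P_N\psi_1^\top e=\chi(\phi)+\mathcal R$. By Lemma 2(a), the second bound in Lemma 2(c), and (4),
$$
\mathbb P_N(\psi_1^\top e)^2=\chi(\phi)+O\{\bar K(r_N+\sigma|t|/\sqrt N+K|t|^2/N)\}=\chi(\phi)+\mathcal R .
$$

Next write $\dot\mu_\theta t=A_\phi t+\Xi$, where
$$\Xi=\sum_av_a\partial_aB_\phi(\gamma-\gamma^*)=KN^{-1/2}\sum_av_aP^{(a)}_\phi t$$
and $P_\phi^{(a)}=(0,K^{-1}\partial_aB_\phi)$ is regular. By Lemma 2(b) and (10), both $\sqrt N\,\mathbb P_N\psi_2^\top\varepsilon$ and $\mathbb P_N(\psi_1^\top\varepsilon)(\psi_2^\top\varepsilon)$ are bounded by $C(1+K|v|/\sqrt N)\sqrt{\bar k}\,|t|_\lambda$. By (4), they are of type $\mathcal R$.

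There is a second representation of $\Xi$. Expand $s_{l,\gamma}'-s_l^{*\prime}$ in an orthonormal basis of splines of degree $q-1$. By (5) and the definition of $\Theta_N$, $\Xi$ is a regular family times a vector of length at most $C\delta|v|$. So $\psi_2$ is a regular family times a vector of length at most $C|t|$. The first bound in Lemma 2(c) now gives $\mathbb P_N(\psi_2^\top e)^2\le C|t|^2$. It also shows that replacing $\varepsilon$ by $e$ in the cross product costs at most $C\sqrt{K\bar K/N}\,|t|(1+|t|)$, which is of type $\mathcal R$.

Finally, (C4) gives $\|A_\phi-F_\phi\|\le C\delta$. For small $\delta$, therefore,
$$
-\sqrt N\,\mathbb P_N\psi_2^\top e=\mathbb P_N(A_\phi t+\Xi)^\top M_1F_\phi t+\mathcal R\ge c|t|^2+\mathcal R .
$$
Substitution into (9) yields $Q_N(\theta)\ge\chi(\phi)+(2c\tau-C\tau^2)|t|^2+\mathcal R$. Fix $\tau$ small, add the penalty terms, and absorb $\mathcal R$ by Young's inequality.

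(b) Here $\mathcal L=Q_N$ and $Z_\theta=Z_\phi$. Lemma 2 gives $\bar C_N=\Omega_\phi+O_p(r_N)$ and $\sqrt N\bar g_N=\zeta_\phi-\Gamma_\phi t+o_p(1)$. The latter vector has length $O_p(\sqrt K)$. Hence
$$Q_N=|\Omega_\phi^{-1/2}(\zeta_\phi-\Gamma_\phi t)|^2+o_p(\sqrt K).$$
The difference $\zeta_\phi^\top\Omega_\phi^{-1}\zeta_\phi-\chi(\phi)$ is nonnegative with mean $hd$. The cross term is centred with variance $O(|t|^2)$. This proves (b). ∎

**Lemma 7.** *Let $\eta\to0$, $\mathcal B=\{\theta:K|t|\le\eta\sqrt N\}$ and*
$$\bar t=H_\lambda^{-1}\big(\Gamma^\top\Omega^{-1}\zeta_*-\iota R/\sqrt N\big).$$
*Then $\mathcal B\subset\Theta_N$ for large $N$. Uniformly on $\mathcal B$,*
$$
\mathcal L(\theta)=\mathrm{const}+(t-\bar t)^\top H_\lambda(t-\bar t)+o_p(\sigma^2+|t-\bar t|_\lambda^2),
$$
*where "const" denotes a random variable that does not depend on $\theta$. Moreover, $|\bar t|_\lambda^2=O_p(k+\sigma^2)$.*

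*Proof.* The inclusion follows from the spline inequalities in the proof of Lemma 1. Below, $\lesssim$ means bounded up to a factor that is $O_p(1)$ uniformly on $\mathcal B$. Put
$$t^\circ=H_\lambda^{-1}\Gamma^\top\Omega^{-1}\zeta_*,\qquad \omega=\sigma^2+|t-t^\circ|_\lambda^2.$$
We have $\operatorname{Var}t^\circ=H_\lambda^{-1}HH_\lambda^{-1}\le CI$ and $E|t^\circ|_\lambda^2\le C\operatorname{tr}(H_\lambda^{-1}H)\le Ck$. By (4), $K|t-t^\circ|/\sqrt N=o_p(1)$ on $\mathcal B$. Splitting $t$ into $t^\circ$ and $t-t^\circ$, and using (4) again, gives
$$
|v|^2\lesssim\omega,\qquad|t|_\lambda^2\lesssim k+\omega,\qquad
KN^{-1/2}\big(|t|^2+\sqrt{\bar k}\,|t|_\lambda\big)=o_p(\sqrt\omega). \tag{11}
$$
In particular, $r_N\sqrt{\bar K}|t|=o_p(\sqrt\omega)$ and $r_N|t|^2=o_p(\omega)$.

*Step 1: the criterion with instruments $Z_\phi$.* Define
$$
\hat\Omega_\phi=\mathbb P_NZ_\phi^\top\varepsilon\varepsilon^\top Z_\phi,\qquad \tilde\Omega=\mathbb P_NZ_\phi^\top ee^\top Z_\phi,\qquad \hat\Gamma_\phi=\mathbb P_NZ_\phi^\top F_\phi,
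$$
$$
y=\zeta_\phi-\hat\Gamma_\phi t,\qquad z_\phi=\sqrt N\,\mathbb P_NZ_\phi^\top\varrho,\qquad\tilde y=y+z_\phi,\qquad\tilde Q=\tilde y^\top\tilde\Omega^{-1}\tilde y .
$$
Lemma 2(b), applied to $K^{-1}\partial_aZ_\phi$, gives
$$|\zeta_\phi-\zeta_*|\lesssim K\sqrt{\bar K/N}\,|v|\lesssim\min\{\sigma|v|,\ \sqrt K+|v|\}.$$
Hence $|\tilde y|^2\lesssim K+\omega$. On $\mathcal B$, the second bound in Lemma 2(c) is $o(\sigma/K)$. Since $\sigma/K\le C$ and $|z_\phi|=o_p(1)$,
$$
\tilde Q=y^\top\hat\Omega_\phi^{-1}y+2z_\phi^\top\hat\Omega_\phi^{-1}y+o_p(\omega).
$$
Let $y^\circ=\zeta_*-\hat\Gamma_{\phi^*}t^\circ$. Then $|y^\circ|\lesssim\sqrt K$ and
$$|y-y^\circ|\lesssim\sigma|v|+|t-t^\circ|+K\sqrt{k/N}\,|v|\lesssim\omega.$$
The vector $\hat\Omega_\phi^{-1}z_\phi$ is $o_p(1)$ and its derivatives are $o_p(K)$. Therefore $z_\phi^\top\hat\Omega_\phi^{-1}y$ differs from $z_{\phi^*}^\top\hat\Omega_{\phi^*}^{-1}y^\circ$ by $o_p(\omega+\sigma|v|)$. Thus
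$$\tilde Q=\mathrm{const}+y^\top\hat\Omega_\phi^{-1}y+o_p(\omega).$$

*Step 2: the three terms of $y^\top\hat\Omega_\phi^{-1}y$.* The term quadratic in $t$ differs from $t^\top Ht$ by $\lesssim(r_N+K|v|/\sqrt N)|t|^2$. This is $o_p(\omega)$ by (11).

In $t^\top\hat\Gamma_\phi^\top\hat\Omega_\phi^{-1}\zeta_\phi$, removing the hats costs $\lesssim r_N\sqrt{\bar K}|t|$. The family $K^{-1}\partial_a(Z_\phi\Omega_\phi^{-1}\Gamma_\phi)$ is regular. By Lemma 2(b), replacing $\phi$ by $\phi^*$ then costs $\lesssim KN^{-1/2}|v|\sqrt{\bar k}\,|t|_\lambda$. Both errors are $o_p(\omega)$.

By Lemma 2(a), $\hat\Omega_\phi^{-1}-\Omega_\phi^{-1}$ is $O_p(r_N)$ and its derivatives are $O_p(Kr_N)$. So the gradient of $\zeta_\phi^\top(\hat\Omega_\phi^{-1}-\Omega_\phi^{-1})\zeta_\phi$ is $O_p(Kr_N\bar K)=o_p(K^{3/2})$. This quadratic form is therefore $\mathrm{const}+o_p(\sigma|v|)$.

Let $\xi_\phi=\Omega_\phi^{-1}\zeta_\phi$, with index block $\xi^I_\phi$. Block inversion gives
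$$\zeta_\phi^\top\Omega_\phi^{-1}\zeta_\phi=\chi(\phi)+\xi_\phi^{I\top}\mathsf S_\phi\xi^I_\phi,$$
where $\mathsf S_\phi$ is the Schur complement of $\Omega_\phi^S$ and $\mathsf S_\phi-\mathsf S_{\phi^*}=O(\eta)$. The index block has fixed dimension. Its variance is bounded, and Lemma 2(b) applies to its derivatives, so
$$
\xi^I_{\phi^*}=O_p(1),\qquad|\xi_\phi^I-\xi^I_{\phi^*}|\lesssim K\sqrt{\ell/N}\,|v|=o(|v|). \tag{12}
$$
Hence $\xi_\phi^{I\top}\mathsf S_\phi\xi^I_\phi=\mathrm{const}+o_p(\omega)$. By (8), $\chi(\phi)=\chi(\phi^*)+2v^\top R/\sqrt N+o_p(\sigma|v|)$. Collecting terms,
$$
\tilde Q=\mathrm{const}+t^\top Ht-2t^\top\Gamma^\top\Omega^{-1}\zeta_*+2v^\top R/\sqrt N+o_p(\omega). \tag{13}
$$

*Step 3: restoring the instruments $Z_\theta$.* The matrix $L=Z_\theta-Z_\phi$ vanishes outside the index block. Each of its $hd$ remaining columns has the form $KN^{-1/2}P_\phi t$ with $P$ regular. Put
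$$
u=\sqrt N\,\mathbb P_NL^\top e,\quad \mathsf B=\mathbb P_NL^\top ee^\top Z_\phi,\quad\mathsf A=\mathbb P_NL^\top ee^\top L,\quad\mathsf E=\mathsf A+\mathsf B+\mathsf B^\top.
$$
Then $\sqrt N\bar g_N=\tilde y+u$, $\bar C_N=\tilde\Omega+\mathsf E$ and $\|\mathsf A\|+\|\mathsf B\|\lesssim\eta$. With $\tilde\xi=\tilde\Omega^{-1}\tilde y$, completing the square gives
$$
Q_N-\tilde Q=2\tilde\xi^\top u-\tilde\xi^\top\mathsf E\tilde\xi+\big|\bar C_N^{-1/2}(u-\mathsf E\tilde\xi)\big|^2 .
$$
Only the index rows of $u$, $\mathsf A$ and $\mathsf B$ are nonzero. The right side is thus $o_p(\omega)$ once we show
$$
|u|=o_p(\sqrt\omega),\qquad|\tilde\xi^I|\lesssim\sqrt\omega,\qquad|\mathsf B\tilde\xi|=o_p(\sqrt\omega). \tag{14}
$$

Since $e=\varepsilon+\varrho-F_\phi t/\sqrt N$, each entry of $u$ is $\lesssim KN^{-1/2}(\sqrt{\bar k}\,|t|_\lambda+|t|^2)$. The first claim follows from (11).

For regular $P$, the matrix $\mathbb P_NP^\top ee^\top Z_\phi$ is within $O_p(r_N)+o_p(\sigma/K)$ of $EP^\top\Sigma Z_\phi$. Applied to a vector of length $\lesssim\sqrt K+\sqrt\omega$, this error is $o_p(\sqrt\omega)$. Also $|(\Omega_\phi^{-1}\hat\Gamma_\phi-\Omega^{-1}\Gamma)t|\lesssim r_N|t|+\eta|v|$. Consequently
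$$\tilde\xi=\xi_\phi-\Omega^{-1}\Gamma t+o_p(\sqrt\omega).$$
The index block of $\Omega^{-1}\Gamma t^\circ$ is centred with bounded variance. Together with (12), this proves the second claim.

Each nonzero entry of $\mathsf B\tilde\xi$ equals
$$
KN^{-1/2}\big[t^\top E(P_\phi^\top\Sigma Z_\phi)\,\xi_\phi+O_p(|t|^2+|t|\sqrt\omega)\big].
$$
The first term in brackets has the form $t^\top\zeta(P')$ with $P'$ regular. Lemma 2(b), (11) and $K|t|/\sqrt N\le\eta$ prove the third claim.

*Step 4: the penalty.* By (C4), $2\sqrt N\lambda t^\top D\theta^*=\mathrm{const}+O(b_N|t-t^\circ|_\lambda)=\mathrm{const}+o(\omega)$. Add $\lambda t^\top Dt$ to (13) and complete the square. Lemma 3 gives $|\bar t-t^\circ|_\lambda\le C|R|/\sqrt N=O_p(\sigma)$. Hence $\omega\lesssim\sigma^2+|t-\bar t|_\lambda^2$ and $|\bar t|_\lambda^2=O_p(k+\sigma^2)$. ∎

### A.4 Proofs of the main results

*Proof of Theorem 1.* Let $\hat t=\sqrt N(\hat\theta-\theta^*)$ and $\hat x=K(\hat\phi-\phi^*)$. Since $\mathcal L(\hat\theta)\le\mathcal L(\theta^*)$, Lemma 6 gives
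$$
c|\hat t|_\lambda^2\le\sqrt K\{\Upsilon(0)-\Upsilon(\hat x)\}+O_p(\bar k)+o_p(\sqrt K). \tag{15}
$$
By Lemma 3 and $\sqrt K|\hat x|\le\sigma|\hat t|$, the right side is $O_p(\sqrt K+\bar k+\sigma|\hat t|)$. Since $\sigma^2\le C\sqrt K$,
$$|\hat t|_\lambda^2=O_p(\sqrt K+\bar k).$$

By passing to subsequences, it suffices to treat two cases. If $K\asymp N^{2/5}$, then $\sqrt K\asymp\sigma^2$ and $\bar k=o(\sqrt K)$, so $|\hat t|=O_p(\sigma)$.

If $K=o(N^{2/5})$, then $K^2(\sqrt K+\bar k)/N\to0$. We can therefore choose $\eta\to0$ so that $\mathcal B$ contains both $\hat\theta$ and $\theta^*+\bar t/\sqrt N$ with probability tending to one. Comparing the criterion at these points by Lemma 7 gives
$$
|\hat t-\bar t|_\lambda=o_p(\sigma). \tag{16}
$$
In both cases $|\hat t|^2=O_p(k+\sigma^2)$. Orthonormality of the spline basis and (C4) complete the proof. ∎

*Proof of Theorem 2.* (i) Normalize $w$ so that $w^\top H_\lambda^{-1}w=1$. By (16), $w^\top(\hat t-\bar t)=o_p(\sigma)$. Apply Lemma 4 to $w^\top\bar t/\sigma$, with
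$$\alpha=\Omega^{-1}\Gamma H_\lambda^{-1}w/\sigma,\qquad u=-K^{3/2}\iota^\top H_\lambda^{-1}w/(\sigma\sqrt N).$$
Both vectors are bounded, $|u|^2/K\le CK^2/N\to0$, and $\varsigma^2=w^\top\mathcal Vw/\sigma^2$.

(ii) Put $\mathsf P=\iota^\top H_\lambda^{-1}\iota$. Since $D\iota=0$,
$$CI\ge\mathsf P\ge(\iota^\top H_\lambda\iota)^{-1}=(\iota^\top H\iota)^{-1}\ge cI.$$
Therefore
$$c\,\mathsf P(I+\Lambda/N)\mathsf P\le\mathcal V_\phi\le C\sigma^2I.$$
This gives the stated order directly when $K^3=O(N)$, and by Lemma 5 under (C8). Part (i) now applies to $w=\iota\mathcal V_\phi^{-1/2}u$ for every fixed $u\ne0$. The Cramér–Wold device gives the result.

(iii) With probability tending to one, $\hat\theta\in\mathcal B$. The matrices $Z_{\hat\theta}-Z_{\hat\phi}$ and $\dot\mu_{\hat\theta}-A_{\hat\phi}$ have boundedly many nonzero columns. Each is a regular family times a vector of length at most $\eta$. Lemma 2(a),(c) and the $O(K)$ bounds on population derivatives give $\bar\Gamma_N=\Gamma+o_p(1)$ and $\bar C_N(\hat\theta)=\Omega+o_p(1)$. Hence $\hat H=H+o_p(1)$.

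The same argument shows that the empirical second moment matrix of $(Z^S_{\hat\phi},K^{-1}\partial_1Z^S_{\hat\phi},\dots,K^{-1}\partial_dZ^S_{\hat\phi})^\top\hat e$ is consistent in operator norm. So $(\hat\Lambda_{ab}-\Lambda_{ab})/K^2$ is the trace of a matrix of dimension $O(K)$ and norm $o_p(1)$. Thus $\hat\Lambda-\Lambda=o_p(K^3)$, and (6) applies. ∎

*Proof of Theorem 3.*

*Step 1: the limiting covariance.* This step is deterministic and uses the original $\Sigma$. By (C4) and the Arzelà–Ascoli theorem, $s_l^*$ converges in $C^1(\mathcal I_l)$ to a version of $m_l$. Regard the parameter space as a subspace $\mathcal E_N$ of $\mathcal E=\mathbb R^d\times L^2(\nu_0)\times L^2(\nu_1)$.

Every $y\in\mathcal E$ is a limit of elements $y_N\in\mathcal E_N$ with $\lambda y_N^\top Dy_N\to0$. For smooth $y$, replace the $q$th derivative by its value at the left end of each cell and integrate $q$ times. The resulting splines converge uniformly, and their penalty is at most $C\sum|J|^2\to0$. A diagonal argument handles general $y$.

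Give vector functions of $W$ the inner product $E(\psi^\top\Sigma\psi')$. The map $\mathsf T_N=\Sigma^{-1}A_{\phi^*}$ extends to $\mathcal E$ by the same formula. It converges in operator norm to the map $\mathsf T$ in which $m_l'$ replaces $s_l^{*\prime}$. Let $\Pi_N$ be the projection onto the column span of $Z_{\theta^*}$, so that $t^\top Ht=\|\Pi_N\mathsf T_Nt\|^2$. Let $\Pi$ be the projection onto the closed span $\mathcal F$ of the functions $M_j\Sigma\mathsf Ty$, $y\in\mathcal E$.

Each element of $\mathcal F$ is a limit of elements of the ranges of $\Pi_N$. By (C5), unit vectors in those ranges have bounded coefficients, so they lie uniformly within $o(1)$ of $\mathcal F$. Thus $\Pi_N\to\Pi$ strongly. It follows that $\mathsf H=\mathsf T^*\Pi\mathsf T\ge cI$. Define $V_\infty=\iota^\top\mathsf H^{-1}\iota$, which is positive definite.

Fix $u\in\mathbb R^d$. Let $y=\mathsf H^{-1}\iota u$, take $y_N\to y$ as above, and put $z_N=H_\lambda^{-1}\iota u-y_N$. Then
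$$
z_N^\top H_\lambda z_N=\langle\mathsf Hy-\mathsf T_N^*\Pi_N\mathsf T_Ny_N,\ z_N\rangle-\lambda y_N^\top Dz_N=o(|z_N|_\lambda).
$$
So $H_\lambda^{-1}\iota u\to y$, and the same holds with $\lambda=0$. Hence $\iota^\top H^{-1}\iota$, $\mathsf P$ and $\iota^\top H_\lambda^{-1}HH_\lambda^{-1}\iota$ all converge to $V_\infty$. Therefore
$$
\mathcal V_\phi=V_\infty+N^{-1}V_\infty\Lambda V_\infty+o(\sigma^2).
$$
Since $K\to\infty$, Lemma 5 gives $\Lambda\asymp K^3I$. Theorem 2(ii) now proves (a)–(c) along every subsequence with $K=o(N^{2/5})$.

It remains to show that the properties in (b) and (c) fail along a subsequence with $K\asymp N^{2/5}$. Then $N/K^2\asymp\sqrt K$ and $\bar k=o(\sqrt K)$.

*Step 2: $\hat x$ does not tend to zero in probability along any further subsequence.* Suppose it does. Lemma 6(a) and (8) give
$$\mathcal L(\hat\theta)\ge r+\sqrt K\{\Upsilon(0)-o_p(1)\}.$$
Fix $0<\tau<\delta$ and put $x=(\tau,0,\dots,0)$. Lemma 6(b), applied at $(\phi^*+x/K,\gamma^*)$, gives
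$$\mathcal L(\hat\theta)\le r+\sqrt K\{\Upsilon(x)+C\tau^2+o_p(1)\}.$$
Combining these with (8),
$$
2K^{-3/2}R_1\ge-C\tau-\tau^{1/2}O_p(1)-o_p(1),
$$
where the $O_p(1)$ variable does not depend on $\tau$. Letting $N\to\infty$ and then $\tau\downarrow0$ shows that $\Pr(K^{-3/2}R_1<-1)\to0$. But Lemmas 4 and 5 show that $K^{-3/2}R_1$ is asymptotically centred normal, with variance bounded away from zero. This is a contradiction.

Since $\sqrt N(\hat\phi-\phi^*)=(\sqrt N/K)\hat x$ and $\sqrt N/K\to\infty$, the estimator is not $\sqrt N$-consistent. This completes (a) and (b).

*Step 3: the limit laws of $\hat x$ have lighter than Gaussian tails.* By (15),
$$c|\hat x|^2\le\Upsilon(0)-\Upsilon(\hat x)+o_p(1).$$
Cover the range of $\hat x$ by balls of radius $\delta$ centred at a $\delta$-separated set. Apply Markov's inequality and (7) on each ball. For $y\ge1$ and every fixed $m\ge2d$,
$$
\limsup_N\Pr(|\hat x|>y)\le\Big(\frac{C\sqrt m}{y^2}\Big)^m+\sum_{|z|\ge y/2}\Big(\frac{C\sqrt m}{|z|^2}\Big)^m\le Cy^d\Big(\frac{C\sqrt m}{y^2}\Big)^m .
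$$
Taking $m$ to be a small multiple of $y^4$ gives, for large $y$,
$$
\limsup_N\Pr(|\hat x|>y)\le Ce^{-cy^4}. \tag{17}
$$

Suppose that $T_N(\hat\phi-\phi^*)\xrightarrow{d}N(0,I_d)$. Then $T_N$ is eventually invertible. By (17), $\hat x$ is tight, which forces $KT_N^{-1}$ to be bounded. Along a further subsequence, $\hat x$ therefore has a centred Gaussian limit. A Gaussian law with the tails (17) has zero covariance. This contradicts Step 2 and proves (c). ∎

*Proof of Proposition 1.* Conditions (C1) and (C8) are immediate, and $\lambda\to0$ in both cases.

In (i), $f_l$ is comparable to the squared distance from the nearer end of $\mathcal I_l$. The $j$th cell from that end has length of order $K^{-1/3}j^{-2/3}$. In (ii), every unit projection of $X_j$ is uniform on $[-1,1]$. In both cases (C3) holds, the longest cell shrinks, and adjacent cells have comparable lengths.

The quasi-interpolant of de Boor and Fix (1973) then satisfies $|(s_l^*-m_l)^{(j)}|\le C|J|^{4-j}$ on each cell $J$, for $j\le3$. Its third derivative has jumps of order $|J|$. Hence
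$$
\|s_l^*-m_l\|_l^2\le CK^{-1}\sum|J|^8,\qquad b_N^2\le N\lambda\theta^{*\top}D\theta^*\le CN\lambda\sum|J|^2 .
$$
These bounds are $O(K^{-11/3})$ and $O(K^{-1/6})$ in (i). They are $O(K^{-8})$ and $O(N\lambda/K)$ in (ii). This proves (C4). Also $k=O(N^{3/20})$ in (i) and $k=o(N^{1/6})$ in (ii), which proves (C6).

For (C5), the first entry of $Z_\phi\xi$ is
$$\varphi(X_1,G)+\sum_{j\ge2}\tilde\varphi(X_j,G),\qquad \varphi=\varphi_0+G\varphi_1,$$
where
$$\varphi_l(x)=s_l(\beta_l^\top x)+s_l^{*\prime}(\beta_l^\top x)\,w_l^\top x,\qquad w_l\perp\beta_l.$$
The function $\tilde\varphi$ has the same form. Its splines are centred, because the duplicate intercept columns were deleted. The mean square of this entry equals
$$
E\operatorname{Var}(\varphi\mid G)+(n-1)E\operatorname{Var}(\tilde\varphi\mid G)+E\{E(\varphi+(n-1)\tilde\varphi\mid G)\}^2 .
$$
Since $G$ is nonconstant and independent of $X_1$, the first term is at least $c\sum_l\operatorname{Var}\varphi_l$. Now $s_l^{*\prime}\to m_l'\not\equiv0$ uniformly, and $X_1$ has a density. Hence, for large $N$,
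$$
\operatorname{Var}\varphi_l\ge E\{s_l^{*\prime}(\beta_l^\top X_1)^2\operatorname{Var}(w_l^\top X_1\mid\beta_l^\top X_1)\}\ge c|w_l|^2.
$$
The triangle inequality then bounds $\operatorname{Var}s_l(\beta_l^\top X_1)$ by $C\operatorname{Var}\varphi_l$. In the same way, the second term controls all coefficients of $\tilde\varphi$. Given these bounds, the third term controls the two remaining intercepts. Thus $E|Z_\phi\xi|^2\ge c|\xi|^2$ at $\phi=\phi^*$. In (ii), rotation invariance makes the argument uniform in $\phi$ near $\phi^*$, which gives (C7). ∎
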